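\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\floatstyle{ruled}
\newfloat{construction}{htbp}{loc}
\floatname{construction}{Construction}
\usepackage{mathpazo}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Sh}{\mathsf{Sh}}
\newcommand{\MW}{\mathsf{MW}}
\newcommand{\Mix}{\mathsf{Mix}}
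\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Pool}{\mathsf{Pool}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dde}{\mathcal G}
\newcommand{\phat}{\hat p}
\newcommand{\eps}{\varepsilon}

\title{The Sample Complexity of\\ Data-Dependent Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many observations are needed to estimate the probability of an event
that a known rule selects from those same observations? On a domain of size
$d$, Feldman, Kale, Majid, and Talwar~\cite{FKMT26} obtain constant mean
squared error from $O(\sqrt d\log d)$ observations and ask whether the
logarithm is needed. We show that it is not. For every rule, mean squared
error $O(\min\{1,d^{1/4}/\sqrt n,d^{3/4}/n\})$ is achievable from $n$
observations. Hence the sample complexity for small constant error is
$\Theta(\sqrt d)$, and all rules can be estimated consistently exactly when
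$d=o(n^2)$. For each fixed error, we also attain $O(\sqrt d)$ samples in
polynomial time.

Our bound on the mean squared error follows from a stronger tail bound, for
which we prove a matching lower bound. At small constant accuracy, failure
probability $\delta$ takes
$\Theta(\min\{\sqrt d\,\delta^{-1}\log(1/\delta),\,d+\log(1/\delta)\})$
samples. The previous guarantee was quadratic in $1/\delta$. We also
determine the minimax $p$-th moment of the error up to constant factors, for
all $n$ and $d$ and every fixed $p>4$. The main tool is a sharp bound on the
mutual information between two new observations given $n$ earlier ones,
valid for every prior.
\end{abstract}

\section{Introduction}

A sample is often used twice: first to select an event, and then to estimate
how likely that event is. This happens when we assess a classifier using only
its training set, and when we estimate the total mass of the outcomes we have
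not yet seen. The frequency of the event in the sample need not resemble its
probability. Holding out part of the sample may not help either, since a rule
that is not stable can select an unrelated event from the rest.

Gastpar, Nachum, Shafer, and Weinberger~\cite{GNSW24a,GNSW24b} consider this
problem for test errors, and Feldman, Kale, Raman, Talwar, and
Tewari~\cite{FKRTT26} consider it for general events. These works give rules
on a domain of size $d$ that require $\Omega(\sqrt d)$ observations, even
though the estimator knows the rule. Feldman, Kale, Majid, and
Talwar~\cite[Theorem~1.1]{FKMT26} recently came close to this bound. For every
rule, their estimator has mean squared error
\begin{equation}
O\left(\min\left\{1,\frac{d^{1/4}}{\sqrt n}
\sqrt{\log\left(1+\frac dn\right)}\right\}\right).
\label{eq:previous}
\end{equation}
To our knowledge, this is the best previous upper bound.

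Two gaps in the sample complexity remain. First, \eqref{eq:previous} vanishes
only when $d=o(n^2/\log^2n)$, and whether $d=o(n^2)$ suffices is the first
open question in~\cite[Section~9]{FKMT26}. Second, suppose that we want
constant accuracy with failure probability $\delta$. Markov's inequality and
\eqref{eq:previous} give $O(\sqrt d\log d/\delta^2)$ samples, whereas the
known lower bound is $\Omega(\min\{\sqrt d/\delta,d\})$
\cite[Lemma~8.3]{FKMT26}. We address both gaps.

\begin{quote}
\centering
\emph{Up to constant factors, how many samples are needed\\
to estimate the probability of a data-dependent event?}
\end{quote}

\subsection{Our Results}

Let $\Delta_d$ be the set of distributions on $[d]=\{1,\ldots,d\}$. A known
mapping $\dde$ assigns a query $f_s=\dde(s)\colon[d]\to[0,1]$ to each sample
$s\in[d]^n$. Events correspond to $\{0,1\}$-valued queries. An estimator
$\phat$ receives $S\sim D^n$ for an unknown $D\in\Delta_d$, and its error is
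\[
\err=\bigl|\phat(S)-\E_D[f_S]\bigr|.
\]
Probabilities and expectations involving $\err$ are over $S$ and the coins of
the estimator. Our bounds are expressed through
\[
\beta=\beta(n,d)=\frac{\sqrt d}{n}\min\left\{1,\frac dn\right\},\qquad
\eps_*=\min\left\{1,\sqrt{\frac dn}\right\},\qquad
W=2+\frac{\min\{n,d\}}{\sqrt d}.
\]
Here $\eps_*$ is the accuracy obtained by learning $D$ in total variation
distance, and $W=2+\eps_*^4/\beta$.

\begin{theorem}[Upper bound]
\label{thm:main}
For all $n\geq1$ and $d\geq2$, each mapping $\dde\colon[d]^n\to[0,1]^{[d]}$
admits a randomized estimator with the following guarantees for every
$D\in\Delta_d$. Its mean squared error is
\begin{equation}
\E[\err^2]
=O\left(\min\left\{1,\frac{d^{1/4}}{\sqrt n},\frac{d^{3/4}}n\right\}\right),
\label{eq:main-mse}
\end{equation}
and, for every $\eps>0$,
\begin{equation}
\Prb(\err>\eps)
=O\left(\frac{\beta}{\eps^4}\log\left(2+\frac{\eps^4}{\beta}\right)\right).
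\label{eq:main-tail}
\end{equation}
\end{theorem}

The bound \eqref{eq:main-mse} removes the logarithm from \eqref{eq:previous}
for all $d>n$, and agrees with \eqref{eq:previous} for $d\leq n$. Some mapping
forces mean squared error $\Omega(\min\{1,\sqrt d/n\})$
\cite[Theorem~1.2]{FKMT26}. Therefore the worst-case mean squared error tends
to zero if and only if $d=o(n^2)$.

At accuracy of order $\eps_*$, the tail bound \eqref{eq:main-tail} is
$O(\log W/W)$. Applying Markov's inequality to the mean squared error would
give only $O(1/\sqrt W)$. Our next result shows that \eqref{eq:main-tail} is
optimal at this accuracy, including its logarithm.

\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. For all
$n\geq1$ and $d\geq2$, some mapping $\dde\colon[d]^n\to\{0,1\}^{[d]}$ forces
\[
\sup_{D\in\Delta_d}\Prb(\err>c\,\eps_*)\geq c\,\frac{\log W}{W}
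\]
for every randomized estimator. If $d\geq d_0$ and $n\leq d/300$, the same
holds with $1/9$ in place of $c\,\eps_*$.
\end{theorem}

Together, the two theorems give the following characterizations.

\begin{corollary}[Optimal rates]
\label{cor:rates}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Fix $\eps\in(0,1/9]$. For all $d\geq2$ and all $\delta>0$ below an
absolute constant, the number of samples needed to guarantee
$\Prb(\err>\eps)\leq\delta$ for every mapping and every $D$ is
\[
\Theta\left(\min\left\{\frac{\sqrt d}{\delta}\log\frac1\delta,\;
d+\log\frac1\delta\right\}\right).
\]
\item Fix $p>4$. For all $n\geq1$ and $d\geq2$,
\[
\sup_{\dde}\,\inf_{\phat}\,\sup_{D\in\Delta_d}\E[\err^p]
=\Theta\left(\eps_*^p\,\frac{\log W}{W}\right).
\]
\end{enumerate}
The constants depend only on $\eps$ in (a) and only on $p$ in (b).
\end{corollary}

We do not determine the optimal mean squared error when $n\gg\sqrt d$. A
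polynomial gap remains there, and we return to it in Section~\ref{sec:open}.

\paragraph{Polynomial time.}
The estimator in Theorem~\ref{thm:main} comes from the minimax theorem and,
unlike that of~\cite{FKMT26}, is not claimed to be efficient. For fixed error,
a second estimator attains the optimal sample size with only evaluation access
to the mapping. An evaluation returns the vector $f_s$ for a given $s$.

\begin{theorem}[Explicit estimator]
\label{thm:efficient}
For every $\alpha\in(0,1/2]$ there are $K=\mathrm{poly}(1/\alpha)$ and an
explicit randomized estimator such that $\E[\err^2]\leq\alpha$ for every
mapping and every $D\in\Delta_d$, whenever $d\geq2$ and $n\geq K\sqrt d$. It
makes at most $d^K$ evaluations of $\dde$ and $nd^K$ other operations.
\end{theorem}

\paragraph{The information in one more observation.}
Theorem~\ref{thm:main} rests on an inequality that does not mention queries.

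\begin{theorem}[Information bound]
\label{thm:information}
Let $d\geq2$, draw $P\in\Delta_d$ from an arbitrary prior, and let
$X_1,X_2,\ldots$ be independent with distribution $P$, conditional on $P$. For
every $n\geq1$,
\[
I(X_{n+1};X_{n+2}\mid X_1,\ldots,X_n)=O\bigl(\beta(n,d)\bigr).
\]
\end{theorem}

This order cannot be improved for any $n\geq\sqrt d$. Indeed,
$\Var(\E_P[f_S]\mid S)$ is the conditional covariance of $f_S(X_{n+1})$ and
$f_S(X_{n+2})$, so by Pinsker's inequality the information is at least
$2\E[\Var(\E_P[f_S]\mid S)^2]$. The priors in~\cite[Section~8]{FKMT26} make
this variance $\Omega(\eps_*^2)$ with probability $\Omega(1/W)$.

\subsection{Related Work}

\paragraph{Data-dependent probability estimation.}
The closest work is~\cite{FKMT26}, and we build on its central idea: if one
more observation can be simulated, then a real one cannot reduce a potential by
much. We also use its multiplicative weights update and its recursion on
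amplified samples. Our upper bounds add a choice of which observation to copy,
and a way to make that choice without knowing the distribution. The minimax
equivalence between worst-case and Bayesian versions of the problem is noted
in~\cite[Section~3.3]{FKRTT26}. Our lower bound develops the random code
construction of~\cite[Lemma~8.4]{FKMT26}, which draws one code size from a
window. We put all sizes in the window into a single prior, which gains the
factor $\log W$.

\paragraph{Sample amplification.}
Amplification by repeating observations is due to Axelrod, Garg, Sharan, and
Valiant~\cite{AGSV20}; see also~\cite{AGHSV24}. The $\chi^2$ divergence for a
single uniformly chosen copy is bounded in~\cite[Lemma~3.4]{FKMT26}.
Lemma~\ref{lem:amplification} extends that calculation to a biased copy.

\paragraph{Posterior correlations.}
The pinning lemma~\cite{Montanari08,RT12} uses the chain rule to show that
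conditional mutual information is small on average over the number of revealed
variables. Theorem~\ref{thm:information} holds at each prescribed number. For
Gaussian noise at a prescribed level, Gao and
Jiao~\cite[Proposition~5.1]{GJ26} show that the worst-case expected squared
Frobenius norm of the normalized posterior covariance has order $d^{3/2}$. This
is a Gaussian counterpart of the case $n\geq d$ of
Theorem~\ref{thm:information}, which is the easier case. Our new argument is
needed for $n<d$.

\paragraph{Aggregation.}
The explicit estimator combines exponentiated gradient updates~\cite{KW97} with
Bayesian aggregation under logarithmic loss~\cite{Vovk90}. As in the
fixed-share algorithm~\cite{HW98}, it mixes in a uniform distribution after each
update. To handle all accuracies with one estimator in Theorem~\ref{thm:main},
we intersect confidence intervals, following Lepski's method~\cite{Lepski90}.

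\section{Technical Overview}

We begin with the source of the logarithm in \eqref{eq:previous} and the two
steps that remove it. We then describe the tail bound and the explicit
estimator. The idea of the lower bound appears in Section~\ref{sec:lower}.
Throughout this overview, $n<d$ and $\gamma=\sqrt d/n$.

Fix a prior on the unknown distribution $P$, and let $q_S$ be the posterior mean
of $P$. The information in Theorem~\ref{thm:information} is the decrease in
$\E\KL(P\Vert q_S)$ caused by a new observation. A copy of an old observation
cannot decrease this potential, and it simulates a new observation to within
total variation distance $\gamma$. The decrease is thus at most about $\gamma$
times the size of the potential, which can be $\log(1+d/n)$.

If $P$ is uniform on $d/\kappa$ points, these two factors cannot both be large.
The potential is about $\log\kappa$ at most, and the simulation error falls to
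$\gamma/\sqrt\kappa$. The difficult case is a distribution that puts half of its
mass on a hidden set of heavy points and spreads the rest over the whole domain.
The heavy half makes the potential large, while copies from the light half keep
the simulation error at $\gamma$.

\paragraph{Copying a heavy observation.}
Split $P$ into a heavy half and a light half, separated at probability about
$\kappa/d$. A copy of a heavy observation simulates a new observation with error
$O(\gamma/\sqrt\kappa+1/\sqrt n)$. The term $1/\sqrt n$ arises because the number
of heavy observations already fluctuates by about $\sqrt n$. To make such a copy
we need advice, namely the bit $B$ that says whether a given observation is
heavy. For predicting a new point $X$, this advice is worth at most
$I(B;X\mid S)$. By symmetry of mutual information, this is also the value of $X$
for predicting $B$. Since the entropy of a bit is bounded, ordinary
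amplification shows that this value is $O(\gamma)$.

\paragraph{Testing on a light point.}
The potential may still be much larger than $\log\kappa$, because some points
may be far heavier than the threshold. It has size $O(1+\log\kappa)$ if we
measure logarithmic loss only at light test points. Bayesian prediction lets us
make this change: the effect of observing $x$ on the loss at $y$ equals the
effect of observing $y$ on the loss at $x$. Once the test point has been moved
into the sample, it is hidden among $n$ others and we can change its
distribution cheaply. The main error term becomes
$\gamma(1+\log\kappa)/\sqrt\kappa=O(\gamma)$.

\paragraph{From information to confidence.}
Keep the query $f_S$ fixed and reveal $k$ more observations. The posterior mean
of $\E_P[f_S]$ is a martingale, and each increment has second moment
$O(\gamma)$. It therefore moves by $\eps$ with probability $O(k\gamma/\eps^2)$.
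After these observations, its error exceeds $\eps$ with probability
exponentially small in $k\eps^2$. Choosing $k$ gives \eqref{eq:main-tail} for
every prior, and the minimax theorem removes the prior.

\paragraph{An explicit estimator.}
Without a prior, we maintain two predictors. One estimates the distribution, and
the other guesses which of the first few observations is heavy. The first
averages the results of copying each candidate, with weights supplied by the
second. The second is updated by Bayes' rule. The loss that the first predictor
suffers from not knowing the right candidate is exactly the gain of the second.
Thus the sum of their potentials decreases, although the algorithm never finds
out which observations are heavy.

\section{Preliminaries}

\subsection{Notation and Probability Distances}

Logarithms are to base $e$, and $u$ is the uniform distribution on $[d]$.
Inequalities between distributions are coordinatewise. Commas denote
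concatenation of sequences, and $\Sh(s)$ is a uniformly random reordering of $s$.
We use $\TV$, $\KL$, and $\chi^2$ for total variation distance, relative entropy,
and $\chi^2$ divergence, identifying a random variable with its law when
convenient. Shannon entropy is denoted by $\Ent$. Implied constants are absolute
unless we say otherwise. The following bounds are immediate from the definitions
and Cauchy--Schwarz.

\begin{fact}[Change of measure]
\label{fact:change}
For distributions $\mu,\nu$ and a function $F$, which may use independent coins,
\[
|\E_\mu F-\E_\nu F|\leq\sqrt{\chi^2(\mu\Vert\nu)\,\E_\nu F^2}
\]
whenever both factors are finite. If $0\leq F\leq A$, the left side is at most
$A\TV(\mu,\nu)$. Moreover, $\TV(\mu,\nu)\leq\frac12\sqrt{\chi^2(\mu\Vert\nu)}$.
\end{fact}

\subsection{Sample Amplification}

We will insert an observation whose distribution differs from that of the rest,
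either once or twice.

\begin{lemma}[Biased insertion]
\label{lem:amplification}
Let $P,H\in\Delta_d$ satisfy $H\leq JP$, and let $h=H/P$ on $\supp(P)$. Let
$V\sim H$ be independent of the sequence $R$ below.
\begin{enumerate}[label=(\alph*)]
\item If $N\geq1$ and $R\sim P^{N-1}$, then
$\chi^2(\Sh(R,V)\Vert P^N)\leq(J-1)/N$.
\item If $N\geq2$ and $R\sim P^{N-2}$, then
\[
\chi^2\bigl(\Sh(R,V,V)\Vert P^N\bigr)
\leq\frac{2\sum_xh(x)^2}{N(N-1)}+\frac{4(J-1)}N.
\]
For $H=P$, the divergence is at most $2d/(N(N-1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z\sim P^N$. Since $\E_P[h]=1$ and $0\leq h\leq J$, we have
$\Var_P(h)\leq J-1$. In each part, the divergence is the variance of the
likelihood ratio. In (a) this ratio is $N^{-1}\sum_ih(Z_i)$. In (b) it is
\[
\binom N2^{-1}\sum_{i<j}k(Z_i,Z_j),\qquad
k(x,y)=\frac{h(x)}{P(x)}\1\{x=y\}.
\]
Each summand has second moment $\sum_xh(x)^2$, and
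$\E[k(Z_i,Z_j)\mid Z_i]=h(Z_i)$. A summand therefore has covariance $\Var_P(h)$
with each of the $2(N-2)$ summands that share one index with it. It is
independent of the remaining ones. Adding the covariances proves (b).
\end{proof}

\begin{lemma}[Heavy and light parts]
\label{lem:split}
For $P\in\Delta_d$ and $J\geq2$, there are $H,L\in\Delta_d$ and
$\kappa\in[1,2d]$ such that
\[
P=\frac1JH+\Bigl(1-\frac1J\Bigr)L,\qquad
P\leq\frac{\kappa}{2d}\ \text{ on }\supp(L),\qquad
\sum_{x\in\supp(P)}\frac{H(x)^2}{P(x)^2}\leq\frac{2Jd}{\kappa}.
\]
In particular, $H\leq JP$, $L\leq2P$, $L\leq\kappa u$, and $\TV(P,L)\leq1/J$.
\end{lemma}

\begin{proof}
List the points in decreasing order of probability. Let $H/J$ consist of the
first $1/J$ of the mass, splitting a point if necessary, and let $(1-1/J)L$ be
the remainder. Let $\theta$ be the probability under $P$ of the last point used
by $H$, and set $\kappa=2d\theta$. Then $P\geq\theta$ on $\supp(H)$ and
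$P\leq\theta$ on $\supp(L)$. Thus $L\leq2\theta=\kappa/d$, which forces
$\kappa\geq1$. Finally, $\sum_xH(x)^2/P(x)^2\leq J\sum_xH(x)/P(x)\leq J/\theta$.
\end{proof}

\subsection{Multiplicative Weights}

Given a positive $q\in\Delta_d$, a query $f$, a point $y$, and a step size
$\eta>0$, let $\MW_\eta(q,f,y)$ be the distribution proportional to
$q(x)\exp\{\eta(f(y)-\E_q[f])f(x)\}$. Hoeffding's lemma bounds its normalizer
and gives the following standard inequality.

\begin{fact}[{\cite[Fact~3.5]{FKMT26}}]
\label{fact:mw}
For every $L\in\Delta_d$,
\[
\KL\bigl(L\Vert\MW_\eta(q,f,y)\bigr)\leq\KL(L\Vert q)
+\eta\bigl(f(y)-\E_q[f]\bigr)\bigl(\E_q[f]-\E_L[f]\bigr)+\eta^2/8.
\]
\end{fact}

\section{The Information in One More Observation}
\label{sec:information}

This section proves Theorem~\ref{thm:information}. By Carath\'eodory's theorem,
some finitely supported prior gives the same law of $(X_1,\ldots,X_{n+2})$, so we
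assume finite support. Expectations include the draw of $P$. For a sequence $s$,
define
\[
\bar P(s)=\E\prod_iP(s_i),\qquad
q_s(x)=\frac{\bar P(s,x)}{\bar P(s)},\qquad
\ell(s;x)=\log\frac{P(x)}{q_s(x)}.
\]
Thus $q_s$ is the posterior mean of $P$. We only evaluate $\ell$ on points of
$\supp(P)$, where it is finite. It does not depend on the order of $s$, so
Lemma~\ref{lem:amplification} applies to it without an explicit shuffle. It also
satisfies the exchange identity
\begin{equation}
\ell(s,x;y)-\ell(s;y)
=\log\frac{\bar P(s,x)\bar P(s,y)}{\bar P(s)\bar P(s,x,y)}
=\ell(s,y;x)-\ell(s;x).
\label{eq:exchange}
\end{equation}
Write $S_t=(X_1,\ldots,X_t)$ and
$K_t=\E\ell(S_t;X_{t+1})=\E\KL(P\Vert q_{S_t})$. Then
\begin{equation}
I(X_{t+1};X_{t+2}\mid S_t)=\E\KL(q_{S_{t+1}}\Vert q_{S_t})=K_t-K_{t+1}.
\label{eq:decrement}
\end{equation}

Apply Lemma~\ref{lem:split} with $J=2$ to each distribution in the support of the
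prior. This gives $P=(H+L)/2$, where $H$, $L$, and $\kappa$ are functions of $P$.
Conditional on $P$, draw independently
\[
R\sim P^{n-1},\qquad V\sim H,\qquad Y\sim L,\qquad X,X'\sim P,
\]
and let $U=(R,V)$. Set $\gamma=\sqrt d/n$ and $\rho=\sqrt{1+d/n}$. We need the
following moment estimates, which we prove in Appendix~\ref{app:moments}.

\begin{lemma}[Moments of the loss]
\label{lem:moments}
Let $t\geq n$, and, conditional on $P$, let $Z\sim P^t$ be independent of $X$ and
$Y$. Then
\begin{enumerate}[label=(\alph*)]
\item $\E[\ell(Z;X)^2]=O(\rho^2)$ and $\E[\ell(Z;Z_t)^2]=O(\rho^2)$;
\item $\E[\ell(Z;Y)^2/\kappa]\leq3$;
\item $\E[\KL(P\Vert q_Z)^2]=O(d^2/n^2)$.
\end{enumerate}
\end{lemma}

The next two lemmas contain the main argument. The first says that copying a
heavy observation helps little. The second says that a new observation helps
little more than such a copy.

\begin{lemma}[The value of a heavy copy]
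\label{lem:copy}
If $2\leq n<d$, then $\E[\ell(U;X)-\ell(U,V;X)]\leq6\gamma$.
\end{lemma}

\begin{lemma}[Replacing the copy]
\label{lem:replace}
If $2\leq n<d$, then $|\E[\ell(U,V;X)-\ell(U,X';X)]|=O(\gamma)$.
\end{lemma}

We derive the theorem before proving these lemmas. Whenever we apply
Fact~\ref{fact:change} conditionally, we remove the conditioning using Jensen's
inequality for the square root.

\begin{proof}[Proof of Theorem~\ref{thm:information}]
For $n=1$, the information is at most $\log d\leq\sqrt d=\beta$.

Suppose that $n\geq d$. Among functions $q$ of $S_n$, the posterior mean
minimizes $\E\KL(P\Vert q)$. Hence $K_n\leq\E\KL(P\Vert q_{(S_n,X_n)})$.
Conditional on $P$, we compare $(S_n,X_n)$ with $S_{n+1}$ using
Lemma~\ref{lem:amplification}(b) with $H=P$. By Lemma~\ref{lem:moments}(c),
\[
K_n-K_{n+1}\leq\sqrt2\,\gamma\sqrt{\E[\KL(P\Vert q_{S_{n+1}})^2]}
=O(\gamma d/n)=O(\beta).
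\]

Now suppose that $2\leq n<d$, so that $\beta=\gamma$ and
\begin{equation}
\frac{\rho}{\sqrt n}=\frac{\sqrt{n+d}}n\leq\sqrt2\,\gamma.
\label{eq:rho}
\end{equation}
Conditional on $(P,X)$, Lemma~\ref{lem:amplification}(a) compares $U$ with $P^n$
and $(U,X')$ with $P^{n+1}$. Together with Lemma~\ref{lem:moments}(a), it gives
\[
|\E\ell(U;X)-K_n|+|\E\ell(U,X';X)-K_{n+1}|=O(\rho/\sqrt n)=O(\gamma).
\]
Lemmas~\ref{lem:copy} and~\ref{lem:replace} bound
$\E[\ell(U;X)-\ell(U,X';X)]$ from above by $O(\gamma)$. Therefore
$K_n-K_{n+1}=O(\gamma)$, and \eqref{eq:decrement} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Let $B$ be an independent fair bit. Set $V'=V$ if $B=1$ and $V'=Y$ otherwise, and
let $S=(R,V')$. Conditional on $P$, we have $(S,X)\sim P^{n+1}$.

\emph{Using $B$ to predict $X$.}
Consider the predictor that uses $q_{(S,V')}$ when $B=1$ and $q_S$ when $B=0$. It
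is a function of $(S,B)$, so its expected logarithmic loss at $X$ is at least
$\Ent(X\mid S,B)$. The expected loss of $q_S$ is $\Ent(X\mid S)$. The two
predictors differ only when $B=1$, in which case $S=U$. Thus
\begin{equation}
\tfrac12\E[\ell(U;X)-\ell(U,V;X)]
\leq\Ent(X\mid S)-\Ent(X\mid S,B)=I(B;X\mid S).
\label{eq:advice}
\end{equation}

\emph{Using $X$ to predict $B$.}
Let $\pi(\cdot\mid v,z)$ be the conditional law of $B$ given $V'=v$ and
$(R,X)=z$, and put $G(z)=-\log\pi(B\mid V',z)$. This function does not depend on
the order of $z\in[d]^n$. Since $B$ takes two values,
\[
\E G(R,X)=\Ent(B\mid S,X),\qquad
\E[G(R,X)^2]\leq2\max_{0<p\leq1}p\log^2p=\frac8{e^2}\leq\frac94.
\]
The predictor $\pi(\cdot\mid V',(R,R_1))$ is a function of $S$, and so
$\E G(R,R_1)\geq\Ent(B\mid S)$. Conditional on $(P,B,V')$, the sequence $(R,X)$
has law $P^n$. By Lemma~\ref{lem:amplification}(b), the $\chi^2$ divergence of
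$\Sh(R,R_1)$ from this law is at most $2d/(n(n-1))\leq4\gamma^2$. Hence
\[
I(B;X\mid S)\leq\E G(R,R_1)-\E G(R,X)\leq2\gamma\cdot\tfrac32=3\gamma.
\]
Substituting into \eqref{eq:advice} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Let $\Gamma(y)=\ell(U,V;y)-\ell(U,X';y)$. Our task is to bound $\E\Gamma(X)$.

\emph{Changing the test point.}
For a sequence $r$, let $g(r)=\ell(r,V;V)-\ell(r,V;X')$. Apply
\eqref{eq:exchange} with $s=U$, once with $x=V$ and once with $x=X'$, and
subtract. This gives
\[
\Gamma(y)=g(R,y)-g(R).
\]
Conditional on $(P,V,X')$, the function $g$ is fixed and does not depend on the
order of its input. Since $L\leq2P$, Lemma~\ref{lem:amplification}(a) compares
$(R,Y)$ with $(R,X)$ and yields
\[
|\E\Gamma(X)-\E\Gamma(Y)|=|\E g(R,X)-\E g(R,Y)|
\leq\sqrt{\E[g(R,X)^2]/n}.
\]
Because $H\leq2P$, the second moment on the right is at most twice its value when
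$V$ is drawn from $P$. Lemma~\ref{lem:moments}(a), with $t=n+1$, bounds that value
by $O(\rho^2)$. By \eqref{eq:rho}, $|\E\Gamma(X)-\E\Gamma(Y)|=O(\gamma)$.

\emph{Amplification at a light test point.}
Condition on $(P,Y)$, and let $Z\sim P^{n+1}$. By
Lemmas~\ref{lem:amplification} and~\ref{lem:split},
\[
\chi^2\bigl(\Sh(U,V)\Vert P^{n+1}\bigr)\leq\frac{8\gamma^2}\kappa+\frac4n,
\qquad
\chi^2\bigl(\Sh(U,X')\Vert P^{n+1}\bigr)\leq\frac1n.
\]
We compare both terms of $\Gamma(Y)$ with $\ell(Z;Y)$ and average over $(P,Y)$ to
obtain
\[
|\E\Gamma(Y)|\leq\sqrt8\,\gamma\sqrt{\E[\ell(Z;Y)^2/\kappa]}
+\frac3{\sqrt n}\sqrt{\E[\ell(Z;Y)^2]}.
\]
The first term is $O(\gamma)$ by Lemma~\ref{lem:moments}(b). The second is
$O(\rho/\sqrt n)=O(\gamma)$ by Lemma~\ref{lem:moments}(a) and $L\leq2P$.
\end{proof}

\section{From Information to Estimation}
\label{sec:estimation}

We now prove Theorem~\ref{thm:main}. Fix the mapping, and abbreviate the bound in
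\eqref{eq:main-tail} by
\[
\varphi(\eps)=\frac\beta{\eps^4}\log\left(2+\frac{\eps^4}\beta\right).
\]
It suffices to treat one accuracy at a time.

\begin{lemma}[Estimation at one accuracy]
\label{lem:one-accuracy}
For each $\eps\in(0,1]$, some randomized estimator with values in $[0,1]$
satisfies $\Prb(\err>\eps)=O(\varphi(\eps))$ for every $D\in\Delta_d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j_0$ be the least integer $j\geq0$ with $2^{-4j}\leq\beta$. For
$0\leq j\leq j_0$, run the estimator of Lemma~\ref{lem:one-accuracy} with accuracy
$2^{-j}$, and let $A_j$ be the set of points of $[0,1]$ within $2^{-j}$ of its
answer. Note that $A_0=[0,1]$. We output the midpoint of
$A_0\cap\cdots\cap A_j$ for the largest $j$ at which this intersection is
nonempty.

If $A_0,\ldots,A_j$ all contain $\E_D[f_S]$, then the output lies in $A_j$ and
$\err\leq2^{1-j}$. The inequality $2+16z\leq(2+z)^5$ for $z\geq0$ shows that
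$\varphi(2\eps)\leq\frac5{16}\varphi(\eps)$. A union bound therefore gives
\[
\Prb(\err>2^{1-j})=O\Bigl(\sum_{i=0}^j\varphi(2^{-i})\Bigr)
=O\bigl(\varphi(2^{-j})\bigr)
\qquad(j\leq j_0).
\]
The final bound also holds for $j>j_0$, where $\varphi(2^{-j})\geq\log2$. Given
$\eps<1$, choose $j$ with $2^{1-j}\leq\eps<2^{2-j}$. Then
$\varphi(2^{-j})\leq256\varphi(\eps)$, which proves \eqref{eq:main-tail}. For
$\eps\geq1$ there is nothing to prove, since $\err\leq1$.

Integrating the tail bound and substituting $\eps=\beta^{1/4}z$, we get
\[
\E[\err^2]=\int_0^\infty2\eps\,\Prb(\err>\eps)\,d\eps
=O\left(\sqrt\beta\int_0^\infty
z\min\left\{1,\frac{\log(2+z^4)}{z^4}\right\}dz\right)=O(\sqrt\beta).
\]
Since $\sqrt\beta=\min\{d^{1/4}/\sqrt n,d^{3/4}/n\}$ and $\err\leq1$, this is
\eqref{eq:main-mse}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one-accuracy}]
\emph{Estimation under a prior.}
Fix a finitely supported prior and use the notation of
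Section~\ref{sec:information}. Let $f=f_{S_n}$, $\theta=\E_P[f]$, and
\[
M_t=\E[\theta\mid S_{n+t}]=\E_{q_{S_{n+t}}}[f],\qquad t\geq0.
\]
This is a martingale with
$|M_{t+1}-M_t|\leq\TV(q_{S_{n+t+1}},q_{S_{n+t}})$. Pinsker's inequality,
\eqref{eq:decrement}, and Theorem~\ref{thm:information} bound the second moment of
each increment by $O(\beta)$, because $\beta(n+t,d)\leq\beta(n,d)$. Martingale
increments are orthogonal, so $\E[(M_k-M_0)^2]=O(k\beta)$ for every $k\geq1$.

Let $\bar f=k^{-1}\sum_{i=1}^kf(X_{n+i})$. Hoeffding's inequality, conditional on
$(P,S_n)$, gives $\Prb(k(\bar f-\theta)^2>z)\leq2e^{-2z}$. Hence
$\E e^{k(\bar f-\theta)^2}\leq3$. As $\bar f-M_k=\E[\bar f-\theta\mid S_{n+k}]$,
Jensen's inequality also gives $\E e^{k(\bar f-M_k)^2}\leq3$. If
$|M_0-\theta|>\eps$, then one of $|M_0-M_k|$, $|M_k-\bar f|$, and
$|\bar f-\theta|$ exceeds $\eps/3$. By Markov's inequality,
\[
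\Prb(|M_0-\theta|>\eps)\leq O(k\beta/\eps^2)+6e^{-k\eps^2/9}.
\]
For $k=\lceil9\eps^{-2}\log(2+\eps^4/\beta)\rceil$, the right side is
$O(\varphi(\eps))$. The estimate $M_0$ uses only $S_n$.

\emph{Removing the prior.}
Fix a finite subset of $[0,1]$ that is within $\eps/2$ of every point of $[0,1]$.
Let $\mathcal E$ be the finite set of maps from $[d]^n$ to this subset. Apply the
preceding bound at accuracy $\eps/2$ and round $M_0$. We find that, for every
finitely supported prior, some member of $\mathcal E$ has $\err>\eps$ with average
probability at most $C\varphi(\eps)$, where $C$ is an absolute constant.

By von Neumann's minimax theorem, for every finite subset of $\Delta_d$ there is a
distribution over $\mathcal E$ whose failure probability is at most
$C\varphi(\eps)$ at each $D$ in that subset. Each $D$ imposes a closed condition on
the compact simplex of distributions over $\mathcal E$. Therefore one distribution
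over $\mathcal E$ meets the conditions for all $D\in\Delta_d$.
\end{proof}

\section{An Explicit Estimator Using Multiplicative Weights}
\label{sec:efficient}

To prove Theorem~\ref{thm:efficient}, we turn the two predictions in the proof of
Lemma~\ref{lem:copy} into recursive procedures. Fix an integer $J\geq2$, assume
that $n\geq J^5\sqrt d$, and set
\[
\eta=\sqrt{\frac{\log J}J},\qquad T=\lceil J\log(2d)\rceil.
\]
For a distribution $p$ on a finite set, let $\Mix(p)$ give weight $1-1/J$ to $p$
and weight $1/J$ to the uniform distribution on that set. This increases the
logarithmic loss at any point by at most $2/J$.

In Algorithm~\ref{alg:main}, $\Est_t$ returns a distribution on $[d]$. The
procedure $\Sel_t$ returns a distribution on $\{0,\ldots,J\}$, where $j\geq1$
stands for copying the $j$-th observation and $0$ stands for copying nothing. Both
take $n$ observations. The procedures $\Est_t^+$ and $\Sel_t^+$ take $n+1$
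observations and use the last one for an update. Every call and every shuffle uses
new coins.

\begin{algorithm}[H]
\caption{MW with a learned choice of copy}
\label{alg:main}
\small
\textbf{Base case.} $\Est_0(s)=u$, and $\Sel_0(s)$ is uniform on $\{0,\ldots,J\}$.

\smallskip
\textbf{Recursion.} For $t\geq0$, $s\in[d]^n$, and $x\in[d]$:
\begin{enumerate}
\item $\Est_t^+(s,x)$ returns $\Mix\bigl(\MW_\eta(\Est_t(s),f_s,x)\bigr)$.
\item $\Pool_t(s)$ returns $r=\Sel_t(s)$, $q^0=\Est_t(\Sh(s))$, and
$q^j=\Est_t^+(\Sh(s,s_j))$ for $j\in[J]$.
\item $\Est_{t+1}(s)$ calls $\Pool_t(s)$ and returns
$\bar q=\sum_{j=0}^Jr(j)q^j$.
\item $\Sel_t^+(s,x)$ calls $\Pool_t(s)$ and returns $\Mix(r_x)$, where
$r_x(j)=r(j)q^j(x)/\sum_{i=0}^Jr(i)q^i(x)$.
\item $\Sel_{t+1}(s)$ returns
$\Sel_t^+\bigl(s_1,\ldots,s_J,\Sh(s_{J+1},\ldots,s_n,s_n)\bigr)$.
\end{enumerate}

\smallskip
\textbf{Output.} On input $S$, draw $t$ uniformly from $\{0,\ldots,T-1\}$, compute
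$q=\Est_t(S)$, and return $\E_q[f_S]$.
\end{algorithm}

For the analysis, fix $D$ and write $D=H/J+(1-1/J)L$ as in Lemma~\ref{lem:split}.
Generate each entry of $S\sim D^n$ from $H$ with probability $1/J$ and from $L$
otherwise. Let $B$ be the first index in $[J]$ whose entry comes from $H$, with
$B=0$ if there is none. Then $\Prb(B=0)=(1-1/J)^J\leq1/2$. Define
\[
\begin{gathered}
a_t=\E\KL(L\Vert\Est_t(S)),\qquad
b_t=\E[-\log\Sel_t(S)(B)],\\
e_t=\E\bigl[(\E_{\Est_t(S)}[f_S]-\E_D[f_S])^2\bigr].
\end{gathered}
\]
The outputs of $\Est_t$ and $\Est_t^+$ are at least $u/J$. Since $L\leq\kappa u$,
each such output $q$ has $0\leq\KL(L\Vert q)\leq A$, where
$A=\log(J\kappa)\leq\log(2Jd)$. The outputs of $\Sel_t$ and $\Sel_t^+$ have
coordinates at least $J^{-3}$, so their logarithmic losses lie in $[0,3\log J]$.

\begin{lemma}[Joint progress]
\label{lem:progress}
For every $t\geq0$,
\[
a_{t+1}+b_{t+1}\leq a_t+b_t-\frac\eta2e_t+O\left(\frac{\log J}J\right).
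\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Sum Lemma~\ref{lem:progress} over $t<T$. Since $a_T+b_T\geq0$ and
$a_0+b_0\leq\log(2d)+4\log J$, the mean squared error of
Algorithm~\ref{alg:main} is
\[
\frac1T\sum_{t<T}e_t
\leq\frac2\eta\left(\frac{\log(2d)+4\log J}T+O\left(\frac{\log J}J\right)\right)
=O\left(\sqrt{\frac{\log J}J}\right).
\]
This is at most $\alpha$ for a suitable $J=O(\alpha^{-3})$. A call to
$\Est_{t+1}$ or $\Sel_{t+1}$ makes $J+2$ calls to $\Est_t$ or $\Sel_t$. Apart from
these, it uses $J$ evaluations of $\dde$ and $O(J(n+d))$ operations, counting
exponentials and random indices at unit cost. The total number of calls is at most
$(J+2)^T=d^{O(J\log J)}$. Thus we may take $K=O(J^5)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Run $\Pool_t(S)$ once, and form $\bar q$ and $r_x$ from its output. For every $x$,
we have $\bar q(x)r_x(B)=r(B)q^B(x)$. Let $Y\sim L$ and $X\sim D$ be independent of
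everything else. Taking logarithms at $x=Y$ and then expectations gives
\begin{equation}
a_{t+1}+\E[-\log r_Y(B)]=b_t+\E\KL(L\Vert q^B).
\label{eq:bayes}
\end{equation}

\emph{The selector.}
The expected loss of $\Sel_t^+(S,Y)$ at $B$ is at most $\E[-\log r_Y(B)]+2/J$.
Replacing $Y$ by $X$ changes the joint law of the input and $B$ by at most $1/J$ in
total variation distance. Next, condition on $B$ and the first $J$ entries of $S$.
The other $n-J\geq n/2$ entries are still independent with law $D$. By
Lemma~\ref{lem:amplification}(b), the input that $\Sel_{t+1}(S)$ passes to
$\Sel_t^+$ is within total variation distance $\sqrt d/(n-J)\leq1/J$ of $(S,X)$.
The loss is bounded by $3\log J$, and therefore
\begin{equation}
b_{t+1}\leq\E[-\log r_Y(B)]+O(\log J/J).
\label{eq:selector}
\end{equation}

\emph{The selected copy.}
Condition on $B=j\geq1$. The entries of $S$ are then independent. The first $j-1$
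have law $L$, the $j$-th has law $H$, and the others have law $D$. We replace the
entries of law $L$ by entries of law $D$, one at a time. The input used to compute
$q^j$ is shuffled, so its law is unchanged if we first shuffle the entry being
replaced with the last $n-J$ entries of $S$. By Lemma~\ref{lem:amplification}(a)
and $L\leq2D$, each replacement costs at most $1/\sqrt n$ in total variation
distance. After the replacements, Lemmas~\ref{lem:amplification}(b)
and~\ref{lem:split} bound the $\chi^2$ divergence of this input from $D^{n+1}$ by
$4Jd/(\kappa n^2)+4J/n$. The original input is thus within total variation
distance
\[
\tau=\frac1n\sqrt{\frac{Jd}\kappa}+\frac{2J}{\sqrt n}
\]
of $D^{n+1}$. Conditional on $B=0$, the same replacements show that $\Sh(S)$ is
within $\tau$ of $D^n$. Using $A\leq\sqrt{J\kappa}$ for the first term of $\tau$ and
$A\leq4(2Jd)^{1/4}$ for the second, we get
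\[
A\tau\leq\frac{J\sqrt d}n+\frac{8J(2Jd)^{1/4}}{\sqrt n}=O(1/J).
\]
Consequently, with $a_t^+=\E\KL(L\Vert\Est_t^+(S,X))$,
\begin{equation}
\E\KL(L\Vert q^B)\leq\Prb(B=0)\,a_t+\Prb(B\neq0)\,a_t^++O(1/J).
\label{eq:selected}
\end{equation}

\emph{Progress of the update.}
Every query satisfies $|\E_L[f]-\E_D[f]|\leq1/J$. Averaging Fact~\ref{fact:mw} over
$X$ and accounting for $\Mix$, we obtain
\[
a_t^+\leq a_t-\eta e_t+\frac\eta J+\frac{\eta^2}8+\frac2J.
\]
Since $\Prb(B\neq0)\geq1/2$, the right side of \eqref{eq:selected} is at most
$a_t-\eta e_t/2+O(\log J/J)$. Combining this with \eqref{eq:bayes} and
\eqref{eq:selector} proves the lemma.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} and then
Corollary~\ref{cor:rates}. As in~\cite[Section~8]{FKMT26}, the hard distributions
encode a hidden word, and the mapping selects the event aligned with the most likely
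word. With a single random code, the true word has a competitor of comparable
likelihood with probability about $1/W$. We instead give comparable prior mass to
about $W$ codes of geometrically increasing sizes. The largest codes contribute a
great deal of posterior mass, spread over many unlikely words. The true word can then
be the most likely word and still be outweighed by the others. This happens over a
range of $\Omega(\log W)$ code sizes.

Let $m=\lfloor d/2\rfloor$, and regard $[m]\times\{-1,1\}$ as a subset of $[d]$. For
a word $v\in\{-1,1\}^m$, define
\[
D_v(j,\sigma)=\frac{1+b\sigma v_j}{2m},\qquad
g_v(j,\sigma)=\1\{\sigma=v_j\},\qquad
b=\begin{cases}1,&n\leq m/100,\\
\frac1{20}\sqrt{m/n},&n>m/100.\end{cases}
\]
Both $D_v$ and $g_v$ vanish at the unused point when $d$ is odd. We call $v$ and $v'$
\emph{far} if they differ in at least $m/4$ coordinates. In that case,
\begin{equation}
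\E_{D_v}[g_v]-\E_{D_{v'}}[g_v]\geq b/4.
\label{eq:gap}
\end{equation}
In this section, $U$ and $V$ are independent uniform words, $S\sim D_V^n$, and $\E_U$
averages only over $U$. Put
\[
p_0(s)=\E_UD_U^n(s),\qquad Z(v,s)=\frac{D_v^n(s)}{p_0(s)},\qquad
\Lambda=\log Z(V,S),\qquad\mu=\E\Lambda.
\]

\begin{lemma}[Likelihood ratio]
\label{lem:likelihood}
We have $\mu\leq m/100$ and $\Var(\Lambda)=O(W^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:likelihood}. Let $w=\lceil C_0W\rceil$, with the
absolute constant $C_0$ chosen so that $w\geq10\sqrt{\Var(\Lambda)}$ and
$w\geq e^{20}$. Since $w=O(\sqrt m)$, there is an absolute constant $d_0$ such that
\begin{equation}
e^{\mu+w-m/8}\leq1/4\qquad\text{whenever }d\geq d_0.
\label{eq:large-d}
\end{equation}

\subsection{A Mixture of Codes}

\begin{construction}[H]
\caption{Codes of many sizes}
\label{con:codes}
\small
\textbf{Parameters.} The \emph{levels} are the $4w+1$ numbers $a=\mu+k$, where $k$ is
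an integer with $|k|\leq2w$.

\smallskip
\textbf{List and weights.} Independently for each level $a$, draw a Poisson number,
with mean $e^a$, of independent uniform words $v$. Add an entry $(a,v)$ of
\emph{weight} $e^{-a}$ to a list $\mathcal C$ for each of them. The \emph{score} of
this entry on a sample $s$ is $e^{-a}Z(v,s)$.

\smallskip
\textbf{Selected event.} Let $\dde(s)=g_v$, where $(a,v)$ is the first entry with the
highest score. If $\mathcal C$ is empty or $p_0(s)=0$, select the empty event.
\end{construction}

We say that an entry $(a,v)$ is \emph{contested} on $s$ if its score is strictly
greater than that of every other entry, but is at most the total score of the entries
whose words are far from $v$. Define
\[
N(\mathcal C)=\sum_{(a,v)\in\mathcal C}e^{-a},\qquad
G(\mathcal C)=\sum_{(a,v)\in\mathcal C}e^{-a}\,
\Prb_{s\sim D_v^n}\bigl((a,v)\text{ is contested on }s\bigr).
\]

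\begin{lemma}[Contested entries]
\label{lem:contested}
If $d\geq d_0$, then $\E G(\mathcal C)\geq\frac14\log w$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $d\geq d_0$. Since $\E N(\mathcal C)=4w+1<5w$,
Lemma~\ref{lem:contested} gives a list with
$G(\mathcal C)>\frac{\log w}{20w}N(\mathcal C)$. This list is nonempty. We fix it and
use its mapping.

Fix the coins of an estimator and a sample $s$ on which some entry $(a,v)$ is
contested. This entry is unique, and $\dde(s)=g_v$. By \eqref{eq:gap}, the answer has
error greater than $b/9$ either under $D_v$ or under every $D_{v'}$ with $v'$ far from
$v$. In both cases, the definition of a contested entry gives
\[
\sum_{(a',v')\in\mathcal C}e^{-a'}D_{v'}^n(s)\,
\1\bigl\{|\phat(s)-\E_{D_{v'}}[g_v]|>b/9\bigr\}\geq e^{-a}D_v^n(s).
\]
Sum over these samples, average over the coins, and divide by $N(\mathcal C)$. It
follows that
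\[
\sup_{D\in\Delta_d}\Prb(\err>b/9)\geq\frac{G(\mathcal C)}{N(\mathcal C)}
\geq\frac{\log w}{20w}=\Omega\left(\frac{\log W}W\right).
\]
As $m\geq d/3$, we have $b\geq\eps_*/35$, and $b=1$ when $n\leq d/300$.

If $d<d_0$, then $\eps_*=O(1/\sqrt n)$ and a two-point argument suffices. Always
select the event $\{1\}$, and consider the two distributions on $\{1,2\}$ that give it
probability $\frac12\pm\frac1{4\sqrt n}$. Their $n$-fold products have relative
entropy at most $1$, and hence total variation distance at most $1/\sqrt2$. Under one
of them, $\err>1/(5\sqrt n)$ with probability at least $(1-1/\sqrt2)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contested}]
A Poisson variable $M$ with mean $\lambda$ satisfies
$\E[MF(M)]=\lambda\E[F(M+1)]$. Apply this at each level, where the mean $e^a$ cancels
the weight $e^{-a}$. With $(V,S)$ independent of $\mathcal C$, we get
\begin{equation}
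\E G(\mathcal C)=\sum_a\Prb\bigl((a,V)\text{ is contested on $S$ after being added to }
\mathcal C\bigr).
\label{eq:planted}
\end{equation}

Chebyshev's inequality gives $\Prb(|\Lambda-\mu|>w)\leq1/100$. By Markov's inequality,
with probability at least $0.95$ the pair $(V,S)$ satisfies both
\[
|\Lambda-\mu|\leq w\qquad\text{and}\qquad\Prb(\Lambda>\mu+w\mid S)\leq1/4.
\]
Fix such a pair. Call a word $v$ \emph{useful} if it is far from $V$ and
$Z(v,S)\leq e^{\mu+w}$. The posterior of $V$ given $S$ has density $Z(\cdot,S)$ with
respect to the uniform distribution. Hence
$\E_U[Z(U,S)\1\{Z(U,S)\leq e^{\mu+w}\}]\geq3/4$. By Hoeffding's inequality, $U$ fails
to be far from $V$ with probability at most $e^{-m/8}$. Using \eqref{eq:large-d}, we
conclude that
\[
\E_U\bigl[Z(U,S)\1\{U\text{ is useful}\}\bigr]\geq\frac34-e^{\mu+w-m/8}\geq\frac12.
\]

\emph{The far words have large total score.}
Let $Q$ be the total score of the entries of $\mathcal C$ with a useful word and level
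$a\geq\mu+w$. Each of these $w+1$ levels contributes at least $1/2$ to $\E Q$. The
variable $Q$ is a compound Poisson sum with terms in $[0,1]$, so $\Var(Q)\leq\E Q$.
Thus $\Prb(Q<w/4)\leq4/\E Q\leq8/w$.

\emph{No single entry has large score.}
The expected number of entries of $\mathcal C$ with score at least $w^{1/3}$ is
\[
\E_U\sum_ae^a\,\1\{e^a\leq w^{-1/3}Z(U,S)\}\leq2w^{-1/3}\E_UZ(U,S)=2w^{-1/3},
\]
because the sum over levels is geometric.

Altogether, with probability at least $1/2$ over $(V,S,\mathcal C)$, we have
$|\Lambda-\mu|\leq w$, $Q\geq w/4$, and all scores in $\mathcal C$ are below
$w^{1/3}$. The added entry $(a,V)$ has score $e^{\Lambda-a}$. On this event, it is
contested whenever
\[
\Lambda-\log(w/4)\leq a\leq\Lambda-\tfrac13\log w.
\]
This interval lies in $[\mu-2w,\mu+2w]$ and contains at least
$\frac23\log w-\log4-1\geq\frac12\log w$ levels. The lemma follows from
\eqref{eq:planted}.
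\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

Let $\widehat D$ be the empirical distribution of $S\sim D^n$, and let
$\xi=\TV(\widehat D,D)$. Cauchy--Schwarz gives $\E\xi\leq\frac12\sqrt{d/n}$, and
McDiarmid's inequality then gives
\begin{equation}
\Prb(\xi>z)\leq e^{-nz^2/2}\qquad\text{for }z\geq\sqrt{d/n}.
\label{eq:empirical}
\end{equation}

\begin{proof}[Proof of part (a)]
Since $\beta\leq\sqrt d/n$, the bound \eqref{eq:main-tail} is at most $\delta$ once
$n$ is a sufficiently large multiple of $\sqrt d\,\delta^{-1}\log(1/\delta)$. By
\eqref{eq:empirical}, the estimate $\E_{\widehat D}[f_S]$ suffices once
$n\geq(d+2\log(1/\delta))/\eps^2$.

Conversely, suppose that $n$ samples suffice. Consider the fixed event $\{1\}$ and the
two distributions on $\{1,2\}$ that give it probability $1/4$ and $3/4$. The sample
$(1,\ldots,1)$ has probability at least $4^{-n}$ under both, and no answer is accurate
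for both. Thus $\delta\geq4^{-n}/2$ and $n=\Omega(\log(1/\delta))$. If $d<d_0$ or
$n>d/300$, it follows that $n=\Omega(d+\log(1/\delta))$. Otherwise
Theorem~\ref{thm:lower} gives $c\log W/W\leq\delta$. For small $\delta$, this implies
$n/\sqrt d=W-2=\Omega(\delta^{-1}\log(1/\delta))$.
\end{proof}

\begin{proof}[Proof of part (b)]
The lower bound is immediate from Theorem~\ref{thm:lower}. For the upper bound, project
the estimate of Theorem~\ref{thm:main} onto the interval of radius $\eps_*$ around
$\E_{\widehat D}[f_S]$. When $\xi\leq\eps_*$, this does not increase the error and
leaves it at most $2\eps_*$. This case contributes $O(\eps_*^p)$ to $\E[\err^p]$, which
suffices if $W\leq3$. If $W>3$, then \eqref{eq:main-tail} and $\beta=\eps_*^4/(W-2)$
bound its contribution by
\[
O\left(\beta\log W\int_0^{2\eps_*}z^{p-5}\,dz\right)
=O\left(\eps_*^p\,\frac{\log W}W\right).
\]
The case $\xi>\eps_*$ can occur only if $n>d$, and the error is then at most $2\xi$. By
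\eqref{eq:empirical}, $\Prb(\xi>z\eps_*)\leq e^{-d/4}e^{-z^2/2}$ for $z\geq1$. This
case therefore contributes $O(\eps_*^pe^{-d/4})=O(\eps_*^p/W)$.
\end{proof}

\section{Open Questions}
\label{sec:open}

Our tail bound is optimal at accuracy of order $\eps_*$, but our bound on the mean
squared error is governed by errors of the smaller order $\beta^{1/4}$. Is
\eqref{eq:main-tail} also optimal there? For $n\geq\sqrt d$, Theorem~\ref{thm:lower}
shows that the mean squared error is $\Omega((\sqrt d/n)\log W)$. A lower bound of
$\Omega(\min\{d,n/\log n\}^{2/3}/n)$ is announced without proof in~\cite{FKMT26}.
Neither matches \eqref{eq:main-mse} when $W$ is large.

The exponent in the running time of Theorem~\ref{thm:efficient} grows as the target
error decreases. It remains open whether \eqref{eq:main-mse} or \eqref{eq:main-tail}
can be attained in time bounded by a fixed polynomial in $n$ and $d$, as
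\eqref{eq:previous} can.

\appendix

\section{Moments of the Loss}
\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $N_x$ be the number of occurrences of $x$ in $Z$. The point $X$ has law $P$ given
$(P,Z)$, and it has law $q_Z$ given $Z$. Therefore
\begin{equation}
\E e^{-\ell(Z;X)}\leq1,\qquad\E\frac{\lambda_Z(X)}{q_Z(X)}\leq1
\label{eq:ratios}
\end{equation}
for every distribution $\lambda_Z$ that is a function of $Z$.

\emph{Part (a).}
Take the Laplace predictor $\lambda_Z(x)=(N_x+1)/(t+d)$. The binomial bound
$\E[1/(N_x+1)\mid P]\leq1/((t+1)P(x))$ gives
$\E[P(X)/\lambda_Z(X)]\leq(t+d)/(t+1)\leq\rho^2$. By Cauchy--Schwarz and
\eqref{eq:ratios},
\[
\E e^{\ell(Z;X)/2}
=\E\sqrt{\frac{P(X)}{\lambda_Z(X)}\cdot\frac{\lambda_Z(X)}{q_Z(X)}}\leq\rho,
\qquad\E e^{-\ell(Z;X)/2}\leq1.
\]
Hence the second and fourth moments of $\ell(Z;X)$ are both $O(\rho)$. For the loss at
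a sample point, symmetry gives
\[
\E[\ell(Z;Z_t)^2]=\E\left[\frac{N_X}{tP(X)}\,\ell(Z;X)^2\right].
\]
Since $\E[N_x^2\mid P]\leq t^2P(x)^2+tP(x)$, the factor $N_X/(tP(X))$ has second moment
at most $1+d/t\leq\rho^2$. Cauchy--Schwarz bounds the last display by $O(\rho^{3/2})$.
Both claims follow because $\rho\geq1$.

\emph{Part (b).}
On $\supp(L)$ we have $P\leq\kappa u/2$. Using $L\leq2P$ and \eqref{eq:ratios} with
$\lambda_Z=u$, we obtain
\[
\E\frac{e^{\ell(Z;Y)}}\kappa\leq\E\frac{u(Y)}{2q_Z(Y)}\leq\E\frac{u(X)}{q_Z(X)}\leq1,
\qquad\E e^{-\ell(Z;Y)}\leq2.
\]
The claim follows from $\kappa\geq1$ and $z^2\leq e^z+e^{-z}$.

\emph{Part (c).}
Write $\log_+z=\max\{0,\log z\}$. For an absolute constant $C$ and all $z\geq0$,
\[
0\leq z\log z-z+1\leq C(\sqrt z-1)^2(1+\log_+z).
\]
Indeed, the ratio of the two functions extends continuously to $z=1$ and has a finite
limit at infinity. Substituting $z=P(x)/q_Z(x)$, multiplying by $q_Z(x)$, and summing
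gives
\begin{equation}
\KL(P\Vert q_Z)\leq C\sum_x\Bigl(\sqrt{P(x)}-\sqrt{q_Z(x)}\Bigr)^2
\left(1+\log_+\frac{P(x)}{q_Z(x)}\right).
\label{eq:kl-coordinates}
\end{equation}
If $q_Z(x)=0$, then $P(x)=0$ almost surely, and we read the ratio as zero. For each $x$
the ratio has mean at most one. Thus the last factor has $L^4$ norm $O(1)$.

The Chernoff bound, together with the fact that the relative entropy between Bernoulli
distributions with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$, gives
\[
\Prb(|\zeta_x|\geq z)\leq2e^{-tz^2},\qquad
\zeta_x=\sqrt{P(x)}-\sqrt{N_x/t}.
\]
So $\zeta_x$ has $L^8$ norm $O(1/\sqrt t)$. Since $q_Z(x)=\E[P(x)\mid Z]$, the triangle
inequality for the conditional $L^2$ norm gives
$|\sqrt{q_Z(x)}-\sqrt{N_x/t}|\leq\E[\zeta_x^2\mid Z]^{1/2}$. By Jensen's inequality,
$\sqrt{P(x)}-\sqrt{q_Z(x)}$ also has $L^8$ norm $O(1/\sqrt t)$. H\"older's inequality
now shows that each summand in \eqref{eq:kl-coordinates} has $L^2$ norm $O(1/t)$. The
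sum therefore has $L^2$ norm $O(d/t)=O(d/n)$.
\end{proof}

\section{Proof for the Lower Bound}
\label{app:likelihood}

The calculations below follow those in~\cite[Appendix~E]{FKMT26}. We use the
Efron--Stein inequality~\cite{ES81}: a function $F$ of independent variables satisfies
$\Var(F)\leq\frac12\sum_i\E[(F-F^{(i)})^2]$, where $F^{(i)}$ is its value after the
$i$-th variable is resampled.

\begin{proof}[Proof of Lemma~\ref{lem:likelihood}]
Suppose first that $n\leq m/100$, so that $b=1$. Let $M$ be the number of coordinates of
$[m]$ that occur in $S$. Then $D_V^n(S)=m^{-n}$ and $p_0(S)=2^{-M}m^{-n}$, and so
$\Lambda=M\log2\leq m/100$. Resampling one observation changes $M$ by at most one. It
does so only if the old or the new coordinate coincides with that of another
observation, which has probability at most $2n/m$. Hence
$\Var(\Lambda)\leq n^2/m=O(W^2)$.

Now suppose that $n>m/100$, so that $b\leq1/2$ and $m=O(W^2)$. Let $\nu$ be uniform on
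$[m]\times\{-1,1\}$. Then
\[
\mu=I(V;S)\leq n\,\E\KL(D_V\Vert\nu)\leq n\,\E\chi^2(D_V\Vert\nu)=nb^2=\frac m{400}.
\]
Under every $D_v$, the probabilities of any two points of $[m]\times\{-1,1\}$ have ratio
at most $(1+b)/(1-b)\leq e^{3b}$. Changing one observation therefore changes each of
$\log D_V^n(S)$ and $\log p_0(S)$ by at most $3b$. It follows that
$\Var(\Lambda\mid V)\leq18nb^2\leq m$. By symmetry under sign flips, the conditional law
of $\Lambda$ is the same for every value of $V$. Thus $\Var(\Lambda)\leq m=O(W^2)$.
\end{proof}

\section*{AI methodology}
An AI model developed the proofs and wrote the text of this paper, starting
from~\cite{FKMT26}. The arguments have not been independently refereed.

\end{document}
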